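# Consensus and synchronization without self-links: the mean graph decides for almost all delays under i.i.d. or aperiodic finite Markov switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time averaging networks with time delays in which no agent is required to use its own state. The weights are i.i.d. in time or are driven by a finite irreducible aperiodic Markov chain, and they may be arbitrarily correlated across agents. The graph of the mean weights then does not determine whether consensus is reached. We prove that it does for almost all delays. Suppose that this graph has a spanning tree, and let $P$ be the greatest common divisor of the travel times around the cycles of its root component. For a proportion $1-O(1/N)$ of all choices of delays below $N$, the network reaches consensus almost surely if and only if $P=1$. It synchronizes if and only if $P$ divides the travel time of every link, and the synchronized trajectory is then $P$-periodic. The key result concerns a single link into a root that has another incoming link. For i.i.d. switching of $m$ agents, at most $(m-1)^2$ values of its delay are exceptional, whatever the other delays are. A polynomial analogue holds for Markov switching. In the i.i.d. case there is no exception if the delays are pairwise distinct and every root has at least two incoming links.

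## 1. Introduction

Repeated averaging is a basic mechanism of agreement in opinion formation, distributed computation and cooperative control [5, 16]. For $m$ agents on a changing network it takes the form
$$
x^{t}=G(t)x^{t-1}, \tag{1}
$$
where each $G(t)$ is a stochastic matrix. When the switching is random, one would like to read the outcome from the mean of $G(t)$. This is possible if every agent always gives positive weight to its own state, that is, if it has a *self-link*. It is not possible in general. Two agents who keep or exchange their values according to a common coin never agree, although their mean coupling matrix is positive.

Communication also takes time. Let $\mathcal E$ be a finite set of links. A link $e$ has a sender $e^-$, a receiver $e^+$ and a delay $\tau_e\in\{0,1,2,\dots\}$. Its travel time $\ell_e=\tau_e+1$ will be called its *length*. We consider the system
$$
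x_i^{t}=\sum_{e:\,e^+=i} g_e^{t}\,x_{e^-}^{\,t-\ell_e},\qquad i=1,\dots,m,\quad t\ge1, \tag{2}
$$
where the random weights $g_e^t\ge0$ of the links into each agent sum to one. Parallel links are allowed, so (2) includes bounded random delays. Self-links are allowed but never required.

Lu, Atay and Jost [14] introduced this model with adapted switching. They found that when all agents have self-links with a common delay, the network may synchronize to a periodic trajectory instead of reaching consensus, with a period given by a greatest common divisor. We ask what happens when the self-links are removed. The answer is that the failure of the mean graph is a resonance between the delays, and that resonances are rare.

**Related work.** Criteria in terms of the mean graph are known for i.i.d. [17], stationary ergodic [18], Markovian [15] and adapted [12] switching. Delays are treated in [13, 14, 20]. These results rely on self-links, which are replaced in [19] by a feedback condition. For random asynchronous updates of a fixed matrix, a spanning tree suffices under the conditions of [3], where idle agents keep their values. General criteria such as that of [2] concern long products of the coupling matrices and do not reduce to the mean graph. For fixed weights, the greatest common divisor rule is part of Perron–Frobenius theory; see also [11] for chaotic units.

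For networks without self-links, [14, Theorem 3.1] asserts consensus when the conditional mean of a product of coupling matrices has an aperiodic graph with a spanning tree. The two-agent example above shows that a further hypothesis is needed. No result of [14] is used here.

The closest results come from synchronizing automata and couplings of Markov chains. Friedman [7] showed that maximal synchronizing sets have equal stationary weight. This gives sufficient conditions for every coloring of a digraph to be synchronizing [4, 9], a property whose failure is NP-complete to decide [4]. Grimmett and Holmes [8] asked whether every grand coupling of a typical transition matrix coalesces. It is shown in [21] that, for almost every transition matrix on a given strongly connected graph, the coalescence classes are the cyclic classes. That genericity concerns the probabilities, and it cannot repair a given family of switching patterns: the two agents above disagree for every bias of the coin. Here the patterns and their probabilities are arbitrary, the switching may have memory, and only the delays vary.

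**Statement of contributions.** We work with a class of adapted processes that contains all i.i.d. weights and all weights driven by a finite irreducible aperiodic Markov chain. Section 2.3 formulates the *gcd law*, which gives necessary and sufficient conditions for consensus and for synchronization, together with the period.

First, take a link that can influence all agents and is not the only input of its receiver. We show that the gcd law holds for all but boundedly many values of its delay, with a bound that does not depend on the other delays, the weights or the probabilities (Theorem 3.1). For short delays under Markov switching, the law counts only walks that are compatible with the switching. Second, we give an explicit condition that excludes resonance (Theorem 3.4). Third, we deduce that the mean graph decides for almost all delays (Corollary 4.2). We also deduce that one delayed link suffices to produce consensus in any undelayed i.i.d. network with a spanning tree whose root component is not a single cycle (Corollary 4.1).

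The proofs use two known tools. One is the duality between averaging and ancestral lines [1, 10]. The other is Friedman's weight argument [7], which we use as a conservation law. The new step is to turn this law into a linear relation between delayed states, and to compare the times at which a perturbation reaches the two sides of the relation.

Section 2 contains the definitions. The main results are stated in Section 3, applied in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Preliminaries

Fix an integer $D\ge\max_e\ell_e$ and write $X^t=(x^t,x^{t-1},\dots,x^{t-D+1})\in\mathbb R^{mD}$. The entry $(i,j)$ of $X^t$ is $x_i^{t-j}$, and $X^0$ is the initial history.

### 2.1. Switching processes

**Definition 2.1.** A *switching diagram* is a finite directed multigraph whose vertices $q\in Q$ are called *regimes* and whose arcs $\sigma$ are called *modes*. Each mode carries a set $\mathcal E(\sigma)\subset\mathcal E$ containing at least one link into every agent, and every link belongs to some mode. The diagram has *memory* $K\ge0$ if every regime is joined to every regime, itself included, by a path of exactly $K$ arcs.

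Paths of every greater length then exist as well, and every path extends in both directions. The case $K=0$ means that there is only one regime. We fix a diagram of memory $K$ and assume the following.

**A.** The regimes $q^t$, modes $\sigma^t$ and weights $g^t$ are adapted to a filtration $\{\mathcal F^t\}$. Almost surely, $\sigma^t$ leads from $q^{t-1}$ to $q^t$, and $g_e^t=0$ for $e\notin\mathcal E(\sigma^t)$. There is $\delta>0$ such that, for every mode $\sigma$ leaving $q^{t-1}$,
$$
\mathbb P\{\sigma^t=\sigma,\ g^t_e\ge\delta\text{ for all }e\in\mathcal E(\sigma)\mid\mathcal F^{t-1}\}\ge\delta .
$$

Discard all links that never receive positive weight. Then i.i.d. weights with any distribution satisfy **A** with $K=0$: the modes are the supports of $g^t$ that occur with positive probability. Weights that are a function of a finite irreducible aperiodic Markov chain also satisfy **A**. Here the regimes are the states, the modes are the possible transitions, and $K$ is any exponent for which the power of the transition matrix is positive.

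### 2.2. Walks and roots

Let $\mathcal G$ be the directed multigraph formed by the agents and the links. For i.i.d. or stationary Markov weights it is the graph of the mean weights, so we call it the *mean graph*. A *root* is an agent from which all others can be reached. Thus $\mathcal G$ has a spanning tree exactly when it has a root. The roots form a strongly connected subgraph, the *root component*, which receives no link from outside. Without a spanning tree, two disjoint sets of agents receive nothing from outside, and synchronization is impossible.

The length of a walk $e_1,\dots,e_n$ is $\ell_{e_1}+\dots+\ell_{e_n}$. A path of modes $(\sigma^t)$ *carries* the walk from time $t_0$ if
$$
e_j\in\mathcal E(\sigma^{t_j}),\qquad t_j=t_0+\ell_{e_1}+\dots+\ell_{e_j},\qquad j=1,\dots,n.
$$
The walk is *feasible* if some path carries it. It *ends in regime* $q$ if this path can be chosen with $q^{t_n}=q$.

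**Definition 2.2.** A link $e$ is a *root link* if, for every agent $i$ and every regime $q$, some feasible walk with first link $e$ ends at $i$ in regime $q$.

This property does not depend on $\tau_e$, since one may delete everything before the last occurrence of $e$ in the walk.

Suppose that all delays are at least $K$, which is automatic when $K=0$. Then the modes at the times $t_j$ can be prescribed independently. Hence every walk is feasible, and the root links are exactly the links into roots.

### 2.3. Consensus, synchronization and resonance

The system *synchronizes* if, for every $X^0$, almost surely $x_i^t-x_j^t\to0$ for all $i,j$. It *reaches consensus* if, in addition, the $x_i^t$ converge almost surely.

**Definition 2.3.** Let $v$ be the sender of a root link, and let $P$ be the greatest common divisor of the lengths of the feasible walks from $v$ to $v$. The *gcd law holds at* $v$ if the following statements are true.

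- **(L1)** There are random probability vectors $\lambda_0,\dots,\lambda_{P-1}\in\mathbb R^{mD}$ with pairwise disjoint supports such that, almost surely, $x_v^t-\lambda_{t\bmod P}\cdot X^0\to0$ exponentially fast for every $X^0$.
- **(L2)** The system synchronizes if and only if $P$ divides the length of every feasible walk starting at $v$. In that case the convergence is exponentially fast.
- **(L3)** The system reaches consensus if and only if $P=1$.

The delays are *resonant at* $v$ if the law fails for some process satisfying **A** with the given diagram.

Statement (L3) follows from (L1) and (L2). By (L1), the limit trajectory has minimal period exactly $P$ for Lebesgue-almost every $X^0$.

When all delays are at least $K$, the law involves only the mean graph. The number $P$ is then the greatest common divisor of the cycle lengths in the root component, and the condition in (L2) says that $P$ divides every $\ell_e$.

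## 3. Main results

### 3.1. Varying the delay of one link

**Theorem 3.1.** *Consider a switching diagram of memory $K$. Fix arbitrary delays on all links except $e$, and let $\ell'$ be the largest of their lengths. Suppose that $e$ is a root link and that its receiver has at least one other incoming link. Let $\mathcal R$ be the set of values of $\tau_e$ for which the delays are resonant at $e^-$. Then:*

*(i) $|\mathcal R|\le(m-1)^2$ if $K=0$;*

*(ii) $|\mathcal R|\le2(K+1)^4m^2|\mathcal E|$ for every $K$;*

*(iii) every element of $\mathcal R$ is smaller than $|Q|m\ell'+4K$.*

The proof is given in Section 5.4. For an otherwise undelayed i.i.d. network, (iii) says that no delay $\tau_e\ge m$ is resonant. The next example shows that this is almost optimal.

**Example 3.2.** Let $m\ge2$ and $x_i^t=x_{i-1}^{t-1}$ for $3\le i\le m$. At each step, a fair coin chooses between
$$
(x_1^t,x_2^t)=(x_1^{t-1},x_m^{t-1})\qquad\text{and}\qquad (x_1^t,x_2^t)=(x_2^{t-1-\tau},x_1^{t-1}).
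$$
Here $P=1$ for every $\tau$. Let $\tau=m-2$, and take a history with $x_2^{-j}=x^0_{2+j}$ for $0\le j\le m-2$. Then $x_2^{t-1-\tau}=x_m^{t-1}$ for all $t\ge1$, so every step permutes the entries of $x^{t-1}$. Thus $\tau=m-2$ is resonant.

For $m=2$ this is the example of the Introduction, and the bound (i) is attained. Consequently every $\tau\ge1$ yields consensus for these two agents.

**Example 3.3.** Aperiodicity of the switching cannot be omitted. Take one agent with three self-links, of lengths $1$, $3$ and $L$. Divide time into blocks $\{2n-1,2n\}$. In each block, a fair coin chooses between
$$
(x^{2n-1},x^{2n})=(x^{2n-2},x^{2n-3})\qquad\text{and}\qquad(x^{2n-1},x^{2n})=(x^{2n-1-L},x^{2n-L}).
$$
The switching is an irreducible Markov chain of period two, and $P=1$. Suppose that $L$ is even and that each block of the history contains a $0$ and a $1$. Then so does every later block. Hence consensus fails for infinitely many $L$.

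### 3.2. Distinct delays

**Theorem 3.4.** *Consider a switching diagram of memory $K$. Suppose that $\mathcal G$ has a spanning tree, that all delays are at least $3K$, and that:*

*(a) every root has two incoming links whose delays differ by more than $K$;*

*(b) among the links into roots, one has a delay that is smaller than that of every other by more than $2K$.*

*Then the gcd law holds at every root, for every process satisfying* **A**.

The proof is given in Section 5.5. For i.i.d. weights and a mean graph with a spanning tree, it is therefore enough that the delays be pairwise distinct and that every root have at least two incoming links.

**Example 3.5.** Neither (a) nor (b) can be omitted, even for $K=0$. Return to the two agents who keep or exchange their values.

Give both links sent by agent 2 the same delay $\tau\ge1$, and leave the other two undelayed. Then (a) holds and $P=1$. But the multiset $\{x_1^t,x_2^t,\dots,x_2^{t-\tau}\}$ is conserved, so there is no consensus.

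Alternatively, split each of the four links by a relay agent into two links, with lengths $(1,8)$, $(2,7)$, $(3,6)$ and $(4,5)$. Then (b) holds. But $(x_1^t,x_2^t)$ is a random permutation of $(x_1^{t-9},x_2^{t-9})$ for $t\ge 9$, so (L1) fails.

## 4. Applications

We first show that a single delay can do the work of all the self-links.

**Corollary 4.1.** *Consider (1) with i.i.d. matrices whose mean graph has a spanning tree. Let $e$ be any link into a root that has another incoming link. There is $\tau\in\{m,\dots,2m-1\}$ such that, if $e$ alone is delayed by $\tau$, the network reaches consensus exponentially fast.*

*Proof.* No $\tau\ge m$ is resonant, by Theorem 3.1(iii). Another link into $e^+$ lies on a simple cycle of the root component. This cycle avoids $e$ and has some length $l\le m$. Fix also a simple cycle through $e$. One of $m$ consecutive values of $\tau$ makes its length congruent to $1$ modulo $l$, and then $P=1$. ∎

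This applies, for example, to i.i.d. permutation matrices whose mean graph is strongly connected and is not a cycle.

Next we consider typical delays. Let $b$ be the number of links of the root component, minus its number of agents, plus one. If $b=1$, the root component is a single cycle and its agents are exactly periodic. Lemma 5.2 below then gives the gcd law whenever all delays are at least $K$. The remaining case is as follows.

**Corollary 4.2.** *Assume* **A***. Suppose that $\mathcal G$ has a spanning tree and $b\ge2$. Draw the delays once, independently and uniformly from $\{0,\dots,N-1\}$. With probability at least*
$$
1-\frac{2(K+1)^4m^2|\mathcal E|+K|\mathcal E|}{N},
$$
*all delays are at least $K$ and the gcd law holds at some root. Moreover, the greatest common divisor $P$ of the cycle lengths in the root component satisfies*
$$
\lim_{N\to\infty}\Pr\{P=p\}=\frac{p^{-b}}{\zeta(b)},\qquad p=1,2,\dots
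$$
*In particular, the proportion of delays that lead to consensus tends to $1/\zeta(b)$.*

*Proof.* Since $b\ge2$, some root has two incoming links. Let $e$ be one of them. Some delay is smaller than $K$ with probability at most $K|\mathcal E|/N$. Given delays at least $K$ on the other links, $e$ is a root link, and Theorem 3.1(ii) applies. This proves the first claim.

An integer $n$ divides $P$ if and only if there is a function $\phi$ on the roots with $\ell_d\equiv\phi(d^+)-\phi(d^-)\pmod n$ for every link $d$ of the root component. Given the lengths on an undirected spanning tree of this component, this prescribes the residues of the remaining $b$ lengths. Hence
$$
\big(\lfloor N/n\rfloor/N\big)^b\le\Pr\{n\text{ divides }P\}\le\big(\lceil N/n\rceil/N\big)^b .
$$
So this probability tends to $n^{-b}$. Since $P\le mN$, it is also bounded by $((m+1)/n)^b$ for all $n$. Möbius inversion and dominated convergence give the stated limit. ∎

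## 5. Proofs of the main results

*Outline.* We replace averaging by random copying and reduce the gcd law to a property of one agent, called rigidity. A conservation law then shows that the values delivered by a switched link are linearly determined by values available elsewhere in the network. If the sender is not rigid, some perturbation must reach both sides of this relation at the same moment. This fixes the delay of the link.

### 5.1. The copying dynamics

A *letter* is a pair $a=(\sigma,f)$, where $\sigma$ is a mode and $f$ selects for each agent $i$ a link $f(i)\in\mathcal E(\sigma)$ into $i$. We regard $a$ as an arc with the same endpoints as $\sigma$. A *word* is a path of letters. Letters $a^t=(\sigma^t,f^t)$ drive the copying dynamics
$$
y_i^t=y_{d^-}^{\,t-\ell_d},\qquad d=f^t(i). \tag{3}
$$
Defining $Y^t$ in the same way as $X^t$, we have $Y^t=B(a^t)Y^{t-1}$, where $B(a)$ is a stochastic matrix with entries $0$ and $1$. For a word $\alpha$, let $B(\alpha)$ be the corresponding left product.

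Following the selected links backwards from $(i,t)$ gives the *ancestral line* of $y_i^t$. Every finite piece of it is a feasible walk. Conversely, every feasible walk is realized as such a piece by some word, because its links are read at different times.

A *configuration* is a pair $(q,Y)\in Q\times\{0,1\}^{mD}$. A letter $a$ from $q$ to $q'$ moves it to $(q',B(a)Y)$. A *closed class* is a strongly connected set of configurations that no letter leaves. From every configuration, some word leads into a closed class.

A *trajectory* is a two-sided infinite path in a closed class. Every finite path in a closed class extends to a trajectory. To *redirect* a trajectory after time $t$ is to keep it up to time $t$ and continue with any infinite word leaving $q^t$. The result is again a trajectory, and it can be made to reach any regime at time $t+K$.

**Definition 5.1.** An agent $v$ is *rigid* if redirecting a trajectory never changes the sequence $(y_v^t)$.

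If $y_v$ has a fixed period on all trajectories, then $v$ is rigid, since a trajectory and its redirections have the same past.

### 5.2. Rigidity implies the gcd law

**Lemma 5.2.** *If the sender $v$ of a root link is rigid, then the gcd law holds at $v$ for every process satisfying* **A**.

*Proof.* *Step 1: on every trajectory, $y_v$ has period $P$.* Let $l$ be the length of a feasible walk from $v$ to $v$. Given $t$, redirect after time $t-l-K$ so that this walk joins $(v,t-l)$ to $(v,t)$ in the ancestral line of $y_v^t$. On the new trajectory, $y_v^t=y_v^{t-l}$. By rigidity the same holds on the original one. The periods of a two-sided sequence form a group, so $P$ is a period.

*Step 2: if $P$ divides the length of every feasible walk from $v$, then $y_i^t=y_v^t$ on every trajectory.* We build a word $\omega$ such that, after $\omega$, every entry of $Y$ descends from a value of $v$ through links selected by $\omega$. Treat the entries one at a time and extend the word to the left, which does not affect the entries already treated.

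Traced back through the current word, the next entry is a copy of some entry $(i,j)$ of the state preceding the word. Prefix $j$ letters, so that it becomes a copy of the entry $(i,0)$ in some regime $q$. Then prefix a word realizing a walk from $v$ that ends at $i$ in regime $q$. Such a walk exists because $v$ sends a root link.

Every configuration of a closed class is the endpoint of a path in that class that contains $\omega$. Extend this path to a trajectory, with the given configuration at time $t$. Then $y_i^t=y_v^{t-l}$, where $l$ is the length of a feasible walk from $v$. By Step 1, $y_i^t=y_v^t$ in the given configuration.

*Step 3: return to averaging.* Let $X^0=Y^0\in\{0,1\}^{mD}$. Using auxiliary independent random variables, choose $f^t(i)=d$ with probability $g_d^t$, independently over $i$ and $t$ given the entire switching process. Induction on $t$ gives
$$
x^t=\mathbb E\{y^t\mid\mathcal F^\infty\}.
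$$
By **A**, every letter leaving the current regime has conditional probability at least $\delta^{m+1}$, given the past of the switching and of the selections. There are finitely many configurations. Hence the first time $T$ at which a closed class is reached satisfies $\mathbb P\{T>t\}\le C\kappa^t$ for some $C$ and some $\kappa<1$. By Step 1,
$$
\mathbb E|x_v^{t+P}-x_v^t|\le\mathbb P\{T>t\}\le C\kappa^t .
$$
For $\kappa<\kappa_1<1$, the series $\sum_t\kappa_1^{-t}|x_v^{t+P}-x_v^t|$ therefore converges almost surely.

Write $x_i^t=H_i^t\cdot X^0$, where $H_i^t$ is a random probability vector. Applying the preceding estimate to the basis vectors shows that $H_v^{p+nP}$ converges exponentially fast, as $n\to\infty$, to a probability vector $\lambda_p$. Under the divisibility condition in (L2), Step 2 shows in the same way that $H_i^t-H_v^t\to0$ exponentially fast.

*Step 4: disjoint supports.* Let $t,t'\ge1$, and suppose that $H_v^t$ and $H_v^{t'}$ both give positive weight to an initial value $x_j^{t_0}$, where $t_0\le0$. The realized modes then carry walks from $(j,t_0)$ to $(v,t)$ and to $(v,t')$, all of whose links are read at positive times.

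Extend the path of modes back to time $t_0$. Extend it further so that it carries a walk from $v$ ending at $j$ at time $t_0$, in regime $q^{t_0}$. We obtain two feasible walks from $v$ to $v$ whose lengths differ by $t-t'$. Hence $t\equiv t'\pmod P$. The vectors $\lambda_p$ therefore have disjoint supports, which completes (L1).

*Step 5: necessity in (L2).* Suppose that a feasible walk from $v$ to $i$ has $n$ links and length $l\not\equiv0\pmod P$. By **A** and the conditional Borel–Cantelli lemma [6], almost surely there are infinitely many $t$ such that this walk is carried from time $t$ with all its weights at least $\delta$. For these $t$ we have $H_i^{t+l}\ge\delta^nH_v^t$. By Step 4, $H_v^t$ and $H_v^{t+l}$ have disjoint supports, so
$$
\|H_i^{t+l}-H_v^{t+l}\|_1\ge\delta^n .
$$
Thus the system does not synchronize. ∎

### 5.3. A linear relation along trajectories

Let $n_q$ be the number of letters leaving $q$. Brouwer's fixed point theorem gives probability row vectors $\pi_q\in\mathbb R^{mD}$ with
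$$
\pi_q=\frac1{n_q}\sum_{a:\,q\to q'}\pi_{q'}B(a),\qquad q\in Q, \tag{4}
$$
where the sum is over all letters leaving $q$. The first part of the next lemma adapts the weight argument of [7].

**Lemma 5.3.** *(i) The function $(q,Y)\mapsto\pi_qY$ is constant on every closed class.*

*(ii) If $e$ is a root link, then some letter that selects $e$ ends in a regime $q_1$ with $\pi_{q_1}(e^+,0)>0$.*

*Proof.* (i) By (4), the value at a configuration is the average of the values at its successors. The maximum over a closed class therefore propagates to the whole class.

(ii) For a letter $a$ from $q$ to $q'$ we have $\pi_q\ge n_q^{-1}\pi_{q'}B(a)$. So an entry of positive weight is always copied from an entry of positive weight. Start from any positive entry $\pi_q(i,j)$. Going back $j$ letters gives $\pi_{q'}(i,0)>0$ for some $q'$. Now go back along a word realizing a walk with first link $e$ that ends at $i$ in regime $q'$. Stop at the time when this first link is read. ∎

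From now on, fix a regime $o$ and put $k=2K+1$. For a given link $e$, an *auxiliary form* is an expression
$$
\Phi^t(y)=\sum_{d\ne e}\ \sum_{r=1}^{\min(k,\ell_d)}\varphi_{d,r}\,y_{d^-}^{\,t+r-\ell_d}. \tag{5}
$$
It involves only times up to $t$. Its coefficient vector $\varphi$ lies in a space of dimension at most $k(|\mathcal E|-1)$, and this space does not depend on $\tau_e$.

**Lemma 5.4.** *Let $e$ be a root link whose receiver $u$ has another incoming link. Put $v=e^-$ and $L=\ell_e$, and suppose that $L\ge k$. There are an integer $\rho\in\{K+1,\dots,k\}$, numbers $c_1,\dots,c_\rho$ with $c_\rho\neq0$, and an auxiliary form $\Phi$ such that*
$$
\sum_{r=1}^{\rho}c_r\,y_v^{\,t+r-L}+\Phi^t(y)=0 \tag{6}
$$
*on every trajectory, at every time $t$ with $q^t=o$.*

*Proof.* Let $a_1$ be the letter of Lemma 5.3(ii). Iterating (4) $K$ times writes $\pi_{q_1}$ as a convex combination of vectors $\pi_{q'}B(\eta)$, where $\eta$ is a word of length $K$ from $q_1$ to $q'$. Choose $\eta$, and with it $q'$, so that
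$$
[\pi_{q'}B(\eta)](u,0)>0. \tag{7}
$$
Let $\alpha$ consist of $K$ letters from $o$ to the start of $a_1$, followed by $a_1$ and $\eta$. Let $\beta$ be a word of length $k$ from $o$ to $q'$ whose middle letter selects another link into $u$. If $q^t=o$, Lemma 5.3(i) gives
$$
\pi_{q'}B(\alpha)Y^t-\pi_{q'}B(\beta)Y^t=0 .
$$

The entries produced up to time $t$ cancel. Every other entry is a value produced at one of the times $t+1,\dots,t+k$. Follow its ancestral line until it first reaches a time at most $t$. The last link $d$ followed is read at a time $t+r$ with $1\le r\le\min(k,\ell_d)$, and the entry equals $y_{d^-}^{t+r-\ell_d}$. Collecting terms according to the pair $(d,r)$ gives a relation of the form (6), with $r$ running up to $k$.

Since $L\ge k$, a line that uses $e$ stops there. The coefficient of the pair $(e,K+1)$ thus receives the positive number (7) from $\alpha$ and nothing from $\beta$. So $c_{K+1}\ne0$, and we let $\rho$ be the largest index with $c_\rho\neq0$. ∎

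### 5.4. Proof of Theorem 3.1

Keep the notation $u,v,L$, and put $h=K+1$. By Lemma 5.2, it suffices to bound the values of $L$ for which $v$ is not rigid.

*Step 1: two response times that do not depend on $L$.* Let $\xi\in\mathbb R^{mh}$, and let $\gamma$ be an infinite word leaving $o$, used at the times $h+1,h+2,\dots$. Define $z=z(\xi,\gamma)$ by $z^t=0$ for $t\le0$, by $(z^1,\dots,z^h)=\xi$, and for $t>h$ by
$$
z_i^t=\begin{cases}z_{d^-}^{\,t-\ell_d},& f^t(i)=d\ne e,\\[2pt] 0,& f^t(i)=e.\end{cases}
$$
This is the copying dynamics with the link $e$ cut. It is linear in $\xi$ and does not involve $L$. For an auxiliary form $\Phi$, put
$$
\begin{aligned}
\nu(\xi)&=\min\{t\ge1:\ z_v^t(\xi,\gamma)\ne0\text{ for some }\gamma\},\\
\mu(\Phi,\xi)&=\min\{t\ge h:\ \Phi^t(z(\xi,\gamma))\ne0\text{ for some }\gamma\text{ with }q^t=o\}.
\end{aligned}
$$

The vectors $\xi$ with $\nu(\xi)>t$ form a subspace, and these subspaces decrease with $t$. They decrease strictly at every finite value of $\nu$. Hence $\nu$ takes at most $mh$ finite values.

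Likewise, $\Phi^t(z(\xi,\gamma))$ is a linear function of $\varphi\otimes\xi$. The same argument in the tensor product shows that $\mu$ takes at most $k(|\mathcal E|-1)mh$ finite values.

*Step 2: a perturbation.* Fix $L\ge4K+1$ for which $v$ is not rigid. Let $n\ge1$ be the least integer such that redirecting some trajectory after time $0$ can change $y_v^n$. Choose trajectories $y$ and $\bar y$ that coincide up to time $0$ and have $y_v^n\neq\bar y_v^n$.

By minimality, redirecting after time $1$ changes neither $y_v^n$ nor $\bar y_v^n$. We may therefore steer both trajectories to the regime $o$ at time $h$, and continue both by the same arbitrary word $\gamma$. For every $\gamma$, using minimality once more,
$$
y_v^t=\bar y_v^t\quad(t<n),\qquad y_v^n\ne\bar y_v^n. \tag{8}
$$

Put $\xi=(y^t-\bar y^t)_{1\le t\le h}$. Before time $n+L$, the link $e$ delivers the same values on both trajectories. Induction on $t$ gives
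$$
y^t-\bar y^t=z^t(\xi,\gamma)\qquad(t<n+L). \tag{9}
$$
In particular, $\nu(\xi)=n$.

*Step 3: the resonance equation.* Take $\rho$, $c_r$ and $\Phi$ from Lemma 5.4, and put $t^*=n+L-\rho$. Since $L\geq 4K+1$ and $1\le\rho\le2K+1$, we have $h+K\le t^*<n+L$.

Suppose that $h\le t\le t^*$ and $q^t=o$. Subtracting (6) for the two trajectories and using (9), we get
$$
\Phi^t(z(\xi,\gamma))=-\sum_{r=1}^{\rho}c_r\big(y_v^{\,t+r-L}-\bar y_v^{\,t+r-L}\big).
$$
By (8), the right side vanishes for $t<t^*$ and equals $\pm c_\rho\ne0$ for $t=t^*$. Since $t^*\ge h+K$, some $\gamma$ has $q^{t^*}=o$. Therefore $\mu(\Phi,\xi)=t^*$, that is,
$$
L=\mu(\Phi,\xi)-\nu(\xi)+\rho. \tag{10}
$$

*Step 4: proof of (ii).* The integer $\rho$ has $K+1$ possible values, and we have excluded $4K$ small values of $L$. By Step 1 and (10),
$$
|\mathcal R|\le4K+(K+1)\cdot mh\cdot k(|\mathcal E|-1)mh\le2(K+1)^4m^2|\mathcal E| .
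$$

*Step 5: proof of (i).* Let $K=0$, so that $h=k=1$ and there is a single vector $\pi$. Let $p_d>0$ be the proportion of letters that select $d$. With the convention $\pi(i,D)=0$, equation (4) reads
$$
\pi(i,j)=\pi(i,j+1)+\sum_{d:\,d^-=i,\ \tau_d=j}p_d\,\pi(d^+,0).
$$
Summing over $j$ gives $\pi(i,0)=\sum_{d:\,d^-=i}p_d\,\pi(d^+,0)$. Thus $\pi(\cdot,0)$ is a left fixed vector of the $m\times m$ stochastic matrix that puts weight $p_d$ on each link $d$.

This matrix does not depend on the delays, and its graph $\mathcal G$ has a spanning tree. So it has a unique stationary probability vector $w$. By Lemma 5.3(ii), $\pi(\cdot,0)$ is a positive multiple of $w$, and $w_u>0$.

By Lemma 5.3(i), any two letters applied to the same configuration of a closed class produce new values whose difference is orthogonal to $w$. This has two consequences. First, the vector $\xi$ of Step 2 lies in the fixed space $w^\perp$, of dimension $m-1$. Second, fix once and for all one letter that selects $e$ and one that does not. Comparing them gives (6) with $\rho=1$, $c_1=w_u$ and a form $\Phi$ that does not depend on $L$.

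For this $\Phi$, the argument of Step 1 shows that each of $\nu$ and $\mu(\Phi,\cdot)$ takes at most $m-1$ finite values on $w^\perp$. Now (10) gives $|\mathcal R|\le(m-1)^2$.

*Step 6: proof of (iii).* Keep $\xi$ and $\Phi$ as in Step 3, and put $Z^t=(z^t,\dots,z^{t-\ell'+1})$. Let $\mathbf e_q$ denote the basis vectors of $\mathbb R^Q$. For $t\ge h$, let $U_t\subset\mathbb R^{Q}\otimes\mathbb R^{m\ell'}$ be the span of the vectors $\mathbf e_{q^s}\otimes Z^s$, over all $\gamma$ and all $h\le s\le t$. Put $U_{h-1}=\{0\}$.

Each letter $a$ acts on these vectors by a fixed linear map $M_a$, which we take to be zero on the regimes that $a$ does not leave. Then
$$
U_{t+1}=U_h+\sum_aM_aU_t .
$$
So the chain $(U_t)$ is constant once two consecutive terms agree.

The value $\Phi^t(z)$ is a fixed linear function of $Z^t$. By the definition of $\mu=\mu(\Phi,\xi)$, we therefore have $U_\mu\ne U_{\mu-1}$. Hence $\mu-h+1\le\dim U_\mu\le|Q|m\ell'$. With (10), this gives $L\le|Q|m\ell'+3K$. The excluded values satisfy $L\le4K$. Since $\tau_e=L-1$, statement (iii) follows. ∎

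### 5.5. Proof of Theorem 3.4

Every root sends a root link, so by Lemma 5.2 it suffices to show that all roots are rigid. The roots form an autonomous subsystem, and a closed class of the full system projects onto a closed class of this subsystem. We may thus assume that $\mathcal G$ is strongly connected.

Call an agent $i$ *predictable* if redirecting a trajectory after time $t$ never changes $y_i^{t+1},\dots,y_i^{t+K+1}$.

*Step 1: some agent is predictable.* Apply Lemma 5.4 to the shortest link $e$, which is possible by (a). All lengths are at least $3K+1$, so (6) involves only times up to $t-K$. We can redirect after time $t-K$ to obtain $q^t=o$. Hence (6) holds at all times, whatever the regime.

Solve (6) for $y_v^{t+\rho-L}$. This value is a fixed linear combination of earlier values of $v$ and of the values in $\Phi^t$. By (b), each of the latter is older by
$$
(\ell_d-L)-(r-\rho)\ge(2K+1)-K=K+1
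$$
steps or more. By induction, the past up to any time determines the next $K+1$ values of $v$. So $v$ is predictable.

*Step 2: predictability propagates.* Let $i$ be predictable, and let $d$ be a link into $i$. Redirect after time $t-K-1$ so that $d$ is selected at time $t$. This changes neither $y_i^t$ nor $y_{d^-}^{t-\ell_d}$. Therefore, on every trajectory,
$$
y_i^t=y_{d^-}^{\,t-\ell_d}\qquad\text{for all }t\text{ and all links }d\text{ into }i. \tag{11}
$$
By (a), there are links $d,d'$ into $i$ with $\ell_{d'}-\ell_d\ge K+1$. Then (11) gives
$$
y_{d^-}^t=y_{(d')^-}^{\,t-(\ell_{d'}-\ell_d)},
$$
so the sender $d^-$ is predictable.

*Step 3: all agents are rigid.* Repeating Step 2, we eventually obtain a cycle of predictable agents. Let $l$ be its length, and let $i$ lie on it. By (11), $y_i$ has period $l$ on every trajectory, so $i$ is rigid.

Let $j$ be any agent, and take a walk from $j$ to $i$, of length $l_1$ say. All delays are at least $K$, so we can redirect after any time $t$ to realize this walk from $(j,t)$ to $(i,t+l_1)$. Since $i$ is rigid, $y_j^t=y_i^{t+l_1}$ holds on the original trajectory as well. Thus $y_j$ also has period $l$, and $j$ is rigid. ∎

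## 6. Conclusions

For i.i.d. switching and for finite irreducible aperiodic Markov switching, self-links are needed only to protect against exceptional delays. For almost all delays, the mean graph and its cycle lengths determine whether the network reaches consensus, whether it synchronizes, and with what period. Along a root link that is not the only input of its receiver, the number of exceptional delays is bounded independently of all the other delays.

We have not estimated the exponential rate of convergence, and we do not know the true order of the largest possible number of resonant values. Assumption **A** also fixes the set of modes available in each regime. Our results therefore do not contain those theorems with self-links that require only connectivity of conditional expectations.
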